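# Local Averaging Estimation of the Local Variance without Sample Splitting: Exact Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local variance can be estimated by locally averaging $Y_i^2-m_n^2(X_i)$, where $m_n$ is a partitioning, kernel or nearest neighbor regression estimate with the usual conditions on its smoothing parameter. We determine when one sample may serve both stages, if the second stage has arbitrary nonnegative weights of sum at most one that satisfy Stone's conditions. For the $k_n$-nearest neighbor estimate $m_n$, $L_2$-consistency holds for all such weights and all distributions with $\mathbf E|Y|^q<\infty$ ($4\le q<\infty$) if and only if $\liminf k_n/n^{1/q}>0$. For bounded $Y$ the exact condition is $\liminf k_n/\log n>0$. For boxed kernels and cubic partitions no bandwidth sequence suffices, whatever the finite $q$, and for bounded $Y$ the exact condition is $nh_n^d/\log n\to\infty$. If, however, the constant in Stone's inequality is bounded on a total variation neighborhood of the design distribution, then $\mathbf EY^4<\infty$ suffices. Hence, for given weights, the exceptional design distributions form a nowhere dense set.

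*Key words:* local variance function, local averaging, Stone's theorem, plug-in estimate, sample splitting, universal consistency, counterexample.

## 1 Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^4<\infty$. Write $\mu$ for the distribution of $X$, and
$$m(x)=\mathbf E\{Y|X=x\},\qquad \sigma^2(x)=\mathbf E\{Y^2|X=x\}-m^2(x)$$
for the regression function and the local variance. Since $\sigma^2$ is the regression function of $Y^2-m^2(X)$, it can be estimated in two stages:
$$m_n(x)=\sum_{j=1}^nW_{n,j}(x)Y_j,\qquad \sigma_n^2(x)=\sum_{i=1}^nV_{n,i}(x)\big(Y_i^2-m_n^2(X_i)\big).\tag{1}$$
The inner weights $W_{n,j}$ and the outer weights $V_{n,i}$ depend on $x$ and on the design $X_1,\dots,X_n$. We call $\sigma_n^2$ *consistent* if
$$\mathbf E\int|\sigma_n^2(x)-\sigma^2(x)|^2\mu(dx)\to0 .$$

Theorem 2.1 of Ferrario [4] asserts consistency for every distribution with $\mathbf EY^4<\infty$, when the outer weights are of partitioning or kernel type and the inner weights are of partitioning, kernel or nearest neighbor type. It is remarked there that the general weights of Stone [10] can be treated if the sample is split between the two stages. Indeed, after splitting, Stone's inequality ((S1) below) controls the effect of the plug-in by the $L_4$-error of $m_n$. We ask how far the theorem extends to general outer weights *without* splitting.

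Stone [10] estimated conditional variances with general weights, but he evaluated $m_n$ at $x$ only, so this question did not arise. The approach of [4] goes back to Kohler [8]. The two-stage nearest neighbor estimate of Matabuena et al. [9] uses a split sample. Chen, Syrgkanis and Austern [2] avoid splitting for finite-dimensional parameters by a stability assumption on the first stage, and Juergens [7] avoids it for a particular second stage of nearest neighbor type. Györfi, Pestov, Walk and Weiss [6] study Stone's inequality for one-stage nearest neighbor regression in metric spaces and give a noise-free counterexample there. Logarithmic and polynomial growth conditions on $k_n$ are familiar as sufficient conditions for uniform convergence; see Devroye [3]. To our knowledge, neither a counterexample with standard inner weights nor a consistency theorem with general outer weights was known for (1).

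Section 2 gives necessary and sufficient conditions for a nearest neighbor, kernel or cubic partitioning estimate to work with all outer Stone weights. For example, the choice $k_n\asymp n^{2/(d+2)}$ of [4, Theorem 3.1] does so under $\mathbf EY^4<\infty$ exactly when $d\le6$. The outer weights in the counterexamples are constructed for the purpose.

Section 3 shows that a counterexample requires Stone's constant to be unbounded near $\mu$. In particular, Theorem 2.1 of [4] extends to all outer weights with a distribution-free constant, including the nearest neighbor weights excluded there.

Section 4 explains why our proofs cannot rest on the measurement error lemma of [4].

## 2 Local Variance Estimation with General Weights

Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$. Put $N(B)=\#\{i\le n:X_i\in B\}$ and $0/0=0$.

Measurable weights $V_{n,i}\ge0$ with $\sum_iV_{n,i}\le1$ are called *Stone weights* if the following hold for every distribution $\mu$.

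**(S1)** There is $c<\infty$ such that $\mathbf E\sum_iV_{n,i}(X)f(X_i)\le c\int f\,d\mu$ for all $n$ and all measurable $f\ge0$. The least such $c$ is denoted by $c(\mu)$.

**(S2)** $\sum_iV_{n,i}(X)1_{\{\|X_i-X\|>a\}}\to0$ in probability for all $a>0$.

**(S3)** $\sum_iV_{n,i}(X)\to1$ and $\max_iV_{n,i}(X)\to0$ in probability.

Stone's theorem ([10, Theorem 1], [5, Theorem 4.1]) states that then
$$\mathbf E\Big|\sum_iV_{n,i}(X)Z_i-\mathbf E\{Z|X\}\Big|^2\to0$$
for independent copies $(X_i,Z_i)$ of any $(X,Z)$ with $\mathbf EZ^2<\infty$.

Inner weights are called *standard* if they are of one of the following types.

* *Partitioning.* $W_{n,j}(x)=1_{A}(X_j)/N(A)$, where $A$ is the cell containing $x$ in a countable Borel partition $\mathcal A_n$. For each ball, the cells meeting it number $o(n)$ and their maximal diameter tends to $0$. The partition is *cubic* if its cells are $h_n(z+[0,1)^d)$, $z\in\mathbb Z^d$, with $h_n\to0$ and $nh_n^d\to\infty$.
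* *Kernel.* $W_{n,j}(x)=K(\frac{x-X_j}{h_n})/\sum_lK(\frac{x-X_l}{h_n})$, with $h_n\to0$, $nh_n^d\to\infty$ and a boxed kernel: $b1_{S_{0,r}}\le K\le1_{S_{0,R}}$ for some $b,r,R>0$.
* *Nearest neighbor.* The $k_n$ sample points nearest to $x$ get weight $1/k_n$, where $k_n\to\infty$ and $k_n/n\to0$. As in [10], points tied at the $k_n$-th distance share the remaining weight equally.

For $4\le q\le\infty$, call the inner weights *reusable for $L_q$* if (1) is consistent for all outer Stone weights and all distributions with $Y\in L_q$.

**Theorem 2.1** *In every dimension $d$, standard inner weights of the following types are reusable for $L_q$ exactly under the conditions shown.*

| inner weights | $4\le q<\infty$ | $q=\infty$ |
|---|---|---|
| nearest neighbor | $\liminf k_n/n^{1/q}>0$ | $\liminf k_n/\log n>0$ |
| kernel or cubic partitioning | never | $nh_n^d/\log n\to\infty$ |

*If the condition fails, there are Stone weights and a distribution with $Y\in L_q$ for which $\int|\sigma_n^2-\sigma^2|^2d\mu$ does not tend to $0$ even in probability. For $q<\infty$ they can be chosen so that $\sigma^2\equiv0$ and this error tends to $\infty$ in probability along a subsequence. In the nearest neighbor case $X$ can be taken uniform on the unit cube.*

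Lemmas 2.2–2.4 will give sufficiency, and Lemma 2.5 will give the counterexamples. We first fix some notation. Put
$$w_{ij}=W_{n,j}(X_i),\qquad \omega_i=\int V_{n,i}(x)\mu(dx),\qquad \omega(B)=\sum_i\omega_i1_B(X_i).$$
Then $\sum_jw_{ij}=1$ and $\sum_i\omega_i\le1$. With $c=c(\mu)$, condition (S1) reads
$$\mathbf E\sum_i\omega_if(X_i)\le c\int f\,d\mu.\tag{2}$$
We often write $k,h$ for $k_n,h_n$.

*Cells.* For partitioning weights put $A^*=A$. For kernel weights let $\mathcal A_n$ be the cubic partition with side length $rh/\sqrt d$, and put $A^*=\{u:\operatorname{dist}(u,A)\le Rh\}$. In both cases there is a constant $c_0$ with
$$w_{ij}\le c_0\frac{1_{A^*}(X_j)}{N(A)}\quad(X_i\in A\in\mathcal A_n),\qquad\sum_{A\in\mathcal A_n}1_{A^*}\le c_0.\tag{3}$$

*Cones* (following [10]). For each $u$, cover $\mathbb R^d\setminus\{u\}$ by $\gamma_d$ cones $\Gamma$ with vertex $u$, the vertex removed, such that any two directions in a cone form an angle less than $\pi/3$. For $x\in\Gamma$ put $\Gamma_x=\Gamma\cap S_{u,\|x-u\|}$. Every point of $\Gamma_x$ is strictly nearer to $x$ than $u$ is. Moreover,
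$$\mu\{x\in\Gamma:\mu(\Gamma_x)\le a\}\le a,\tag{4}$$
because this set is an increasing union of sets $\Gamma_x$ of measure at most $a$.

**Lemma 2.2** *Let the outer weights be Stone weights, let the inner weights be standard, and let $\mathbf EY^4<\infty$. Assume:*

(a) $\mathbf E\sum_i\omega_i\max_jw_{ij}\to0$;

(b) $\limsup_n\mathbf E\sum_i\omega_i\sum_jw_{ij}1_D(X_j)\to0$ *as* $\mu(D)\to0$;

(c) $\limsup_n\mathbf E\sum_i\omega_i\big(\sum_jw_{ij}|Y_j|1_{\{|Y_j|>L\}}\big)^4\to0$ *as* $L\to\infty$.

*Then $R_n:=\mathbf E\sum_i\omega_i|m_n(X_i)-m(X_i)|^4\to0$, and $\sigma_n^2$ is consistent.*

**Proof** First, for every $a>0$,
$$\mathbf E\sum_i\omega_i\sum_jw_{ij}1_{\{\|X_j-X_i\|>a\}}\to0.\tag{5}$$
Indeed, the points $X_i$ outside a ball $S$ contribute at most $c\mu(S^c)$. For $X_i\in S$ the inner sum vanishes for large $n$ in the partitioning and kernel cases. In the nearest neighbor case cover $S$ by finitely many cubes of diameter at most $a$. With probability tending to one, each contains either no sample point or at least $k$, and then the inner sum vanishes again.

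Suppose $|Y|\le L$. By Lusin's theorem, $m$ agrees outside a set $D$ of arbitrarily small measure with a continuous, compactly supported $g$ satisfying $|g|\le L$. Then
$$\begin{aligned}|m_n(X_i)-m(X_i)|\le{}&\Big|\sum_jw_{ij}(Y_j-m(X_j))\Big|+\sum_jw_{ij}|g(X_j)-g(X_i)|\\&+2L\sum_jw_{ij}1_D(X_j)+2L1_D(X_i).\end{aligned}$$
Given the design, the first term has second moment at most $L^2\max_jw_{ij}$. Applying (a), (5), (b) and (2) to the four terms gives $\mathbf E\sum_i\omega_i|m_n(X_i)-m(X_i)|\to0$. By boundedness, $R_n\to0$.

For general $Y$, truncate at $L$. By Minkowski's inequality and the bounded case, $\limsup R_n^{1/4}$ is at most the fourth root of the expression in (c) plus $(c\,\mathbf EY^41_{\{|Y|>L\}})^{1/4}$. So $R_n\to0$.

Finally, let $\tilde\sigma_n^2$ be the estimate (1) with $m$ in place of $m_n$. It is consistent by Stone's theorem. The inequalities of Jensen and Cauchy–Schwarz give
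$$\mathbf E\int|\sigma_n^2-\tilde\sigma_n^2|^2d\mu\le\mathbf E\sum_i\omega_i|m_n^2(X_i)-m^2(X_i)|^2\le2R_n+8(cR_n\mathbf EY^4)^{1/2}\to0.\qquad\blacksquare$$

**Lemma 2.3** *Let the outer weights be Stone weights and the inner weights be standard nearest neighbor weights. If $\liminf k_n/\log n>0$, then (a) and (b) hold. If $\liminf k_n/n^{1/q}>0$ and $\mathbf E|Y|^q<\infty$ for some $4\le q<\infty$, then (c) holds as well.*

**Proof** Condition (a) follows from $w_{ij}\le1/k$.

*Step 1: deterministic neighborhoods.* Let $U,U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the data. For given $x$, order the pairs $(u,t)\in\mathbb R^d\times[0,1]$ lexicographically by $(\|u-x\|,t)$. Put $\tilde w_{ij}=1/k$ if $(X_j,U_j)$ is among the first $k$ sample pairs for $x=X_i$, and $\tilde w_{ij}=0$ otherwise. Averaging $\tilde w_{ij}$ over the $U$'s gives $w_{ij}$. By Jensen's inequality it suffices to prove (b) and (c) for $\tilde w_{ij}$.

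For a constant $\Lambda\ge4$ and large $n$, let
$$B(x)=\big\{(u,t):\ \mu\{v:\|v-x\|<\|u-x\|\}+t\,\mu\{v:\|v-x\|=\|u-x\|\}\le\Lambda k/n\big\}.$$
This is an initial segment of the order, and $\mathbf P\{(X,U)\in B(x)\}=\Lambda k/n$. For every $u$,
$$\int\mathbf P\{(u,U)\in B(x)\}\,\mu(dx)\le(\gamma_d+1)\Lambda k/n.\tag{6}$$
Here the point $x=u$ contributes at most $\Lambda k/n$, and so does each cone, by (4).

Let $G_n$ be the event that every $B(X_i)$ contains at least $k$ sample pairs. On $G_n$ we have $\tilde w_{ij}\le1_{B(X_i)}(X_j,U_j)/k$. Chernoff's bound for the binomial law with parameters $n-2$ and $\Lambda k/n$ gives
$$\mathbf P\{G_n^c\,|\,X_j,Y_j,U_j\}\le ne^{-\Lambda k/16}\le n^{-2}$$
for large $n$, once $\Lambda$ is fixed large enough. So $G_n^c$ contributes at most $n^{-2}$ to (b), and at most $\sum_j\mathbf EY_j^41_{G_n^c}\le\mathbf EY^4/n$ to (c).

*Step 2: a deviation bound.* Let $\eta=\eta(X,Y)\ge0$ have a finite fourth moment. Put $\eta_j=\eta(X_j,Y_j)$ and
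$$\psi(x)=\big(\mathbf E\{\eta^2\,|\,(X,U)\in B(x)\}\big)^{1/2}.$$
By Jensen's inequality and (6),
$$\int\psi^4d\mu\le(\gamma_d+1)\mathbf E\eta^4.\tag{7}$$
For $\tau>0$ put
$$T_i=\frac1k\sum_{j\ne i}\eta_j1_{\{\eta_j\le\tau\}}1_{B(X_i)}(X_j,U_j).$$
By Bennett's inequality [1], a sum of independent $[0,\tau']$-valued variables, whose second moments add up to at most $v$, exceeds its mean by $y$ with probability at most $(ev/(\tau'y))^{y/\tau'}$. Given $X_i$, the sum $kT_i$ has mean at most $\Lambda k\psi(X_i)$, and we may take $v=\Lambda k\psi^2(X_i)$. Hence, for $\tau'\ge\tau$ and $t>0$,
$$\mathbf P\{T_i>\Lambda\psi(X_i)+t\,|\,X_i\}\le\Big(\frac{e\Lambda\psi^2(X_i)}{\tau't}\Big)^{kt/\tau'}.\tag{8}$$

*Step 3: proof of (b).* Take $\eta=1_D(X)$ and $\tau=\tau'=1$. Given $t>0$, choose $\psi_0\in(0,t/\Lambda]$ with $(e\Lambda\psi_0^2/t)^{kt}\le n^{-2}$ for large $n$. This is possible because $\liminf k/\log n>0$, and $\psi_0$ does not depend on $D$.

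With probability at least $1-2/n$, all $i$ with $\psi(X_i)\le\psi_0$ satisfy $\sum_j\tilde w_{ij}1_D(X_j)\le2t+1/k$. By (2) and (7), the other indices have expected total weight at most $c(\gamma_d+1)\mu(D)/\psi_0^4$. This proves (b).

*Step 4: proof of (c).* Take $\eta=|Y|1_{\{|Y|>L\}}$ and $\tau=\delta k$ with $\delta>0$. On $G_n$,
$$\sum_j\tilde w_{ij}\eta_j\le T_i+\delta+T^*,\qquad T^*=\frac1k\sum_{j=1}^n\eta_j1_{\{\eta_j>\delta k\}}.$$
For $\alpha=1,\dots,4$,
$$nk^{-\alpha}\mathbf E\eta^\alpha1_{\{\eta>\delta k\}}\le\delta^{\alpha-q}\,nk^{-q}\,\mathbf E|Y|^q1_{\{|Y|>\delta k\}}\to0 .$$
Expanding the fourth power bounds $\mathbf E(T^*)^4$ by a polynomial without constant term in these four quantities. So $\mathbf E(T^*)^4\to0$.

Put $\bar\psi=\max(\psi,\delta)$ and $\zeta_i=T_i/\bar\psi(X_i)-\Lambda$. Inequality (8) with $\tau'=k\bar\psi(X_i)$ and $t=z\bar\psi(X_i)$ gives $\mathbf P\{\zeta_i>z|X_i\}\le(e\Lambda/k)^z$ for $z\ge1$. For $k\ge e^2\Lambda$, integration yields
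$$\mathbf E\{(\zeta_i-q-1)_+^4|X_i\}\le24(e\Lambda/k)^{q+1}=o(1/n).$$
Now
$$T_i\le(\Lambda+q+1)\bar\psi(X_i)+(\zeta_i-q-1)_+\bar\psi(X_i).$$
Using (2) for the first term and $\omega_i\le1$ for the second, we obtain
$$\mathbf E\sum_i\omega_iT_i^4\le\big(8c(\Lambda+q+1)^4+o(1)\big)\int\bar\psi^4d\mu .$$
By (7), the limit superior in (c) is at most $C(\delta^4+\mathbf E\eta^4)$, with $C$ independent of $\delta$ and $L$. Let $\delta\to0$ and $L\to\infty$. ∎

**Lemma 2.4** *Let the outer weights be Stone weights and the inner weights be standard kernel or cubic partitioning weights with $nh_n^d/\log n\to\infty$. Then (a) and (b) hold.*

**Proof** Put $\lambda_n=(nh^d\log n)^{1/2}$, and call $A\in\mathcal A_n$ large if $n\mu(A)\ge\lambda_n$. For each ball $S$, the other cells have total measure at most $\mu(S^c)+O(\lambda_n/(nh^d))$. By (2), their expected weight tends to $0$.

For large $n$ there are at most $n$ large cells. For each of them, Chernoff's bounds give
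$$\mathbf P\{N(A)<n\mu(A)/2\}\le e^{-\lambda_n/8},\qquad\mathbf P\{N(A^*\cap D)>2n\mu(A^*\cap D)+2\log n\}\le n^{-2}.$$
Since $\lambda_n/\log n\to\infty$, it follows from (3) that, with probability tending to one, every $X_i$ in a large cell $A$ satisfies
$$\max_jw_{ij}\le\frac{2c_0}{\lambda_n},\qquad\sum_jw_{ij}1_D(X_j)\le4c_0\frac{\mu(A^*\cap D)}{\mu(A)}+4c_0\frac{\log n}{\lambda_n}.$$
This gives (a). Since $\mathbf E\omega(A)\le c\mu(A)$, the limit superior in (b) is at most $4cc_0^2\mu(D)$. ∎

The counterexamples rest on the observation that (S1) restricts where the weighted points lie, but not how the rest of the sample is arranged around them.

Fix a distribution $\mu_0$ and sample sizes $n_1<n_2<\cdots$. At each stage $l$ let the following be given:

* an integer $s\ge0$ and finitely many disjoint *regions* $C$;
* in each region, $J$ disjoint *blocks* $Q$;
* in each block, two disjoint subsets, the *core* $Q'$ and the *spot* $Q''$.

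The numbers $s$, $J$, $v=\mu_0(Q)$, $v'=\mu_0(Q')$ and $v''=\mu_0(Q'')$ depend only on $l$. A block is *active* if, among the first $n=n_l$ sample points, it contains exactly one in its core, exactly $s$ in its spot, and no others. Under $\mu_0$ this has probability
$$P_l=\frac{n!}{s!\,(n-s-1)!}\,v'(v'')^s(1-v)^{n-s-1}.$$

**Lemma 2.5** *Assume that*

(i) *$Jv'\ge\theta\mu_0(C)$ for all regions, with a fixed $\theta>0$;*

(ii) *the maximal diameter of the regions tends to $0$, or their total $\mu_0$-measure does;*

(iii) *$(s+1)v\to0$ and $JP_l\to\infty$.*

*Then there are Stone weights with the following property under $\mu_0$. For each region $C$ of stage $l$, with probability tending to one uniformly in $C$, the weights $V_{n_l,i}(x)$ form for all $x\in C$ the uniform distribution on the core points of the active blocks of $C$.*

**Proof** Let $M_C$ be the number of active blocks in $C$. Under $\mu_0$ its law depends only on $l$. By the multinomial formula and $1-2v\le(1-v)^2$, two given blocks are both active with probability at most $P_l^2(1-v)^{-2s-2}$. Hence
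$$\frac{\operatorname{Var}M_C}{(\mathbf EM_C)^2}\le\frac1{JP_l}+(1-v)^{-2s-2}-1\to0,\tag{9}$$
and $M_C\to\infty$ in probability.

We switch between two rules by a consistent test, as in Hodges' example of superefficiency. Let $F_0$ be the distribution function of $\mu_0$, let $F_n$ be the empirical distribution function of the design, and put
$$\Omega_n=\{\sup_t|F_n(t)-F_0(t)|\le n^{-1/4}\}.$$
If $n=n_l$, $\Omega_n$ occurs, $x\in C$ and $M_C\ge1$, give weight $1/M_C$ to the core point of each active block of $C$. In all other cases use cubic partitioning weights with side length $n^{-1/(d+2)}$. These are Stone weights [5, proof of Theorem 4.2].

Let $\mu\ne\mu_0$. The two distribution functions differ at some point, so Hoeffding's inequality gives $\mathbf P\{\Omega_n|X_i\}\le\epsilon_n$, where the numbers $\epsilon_n$ decay exponentially. The modification therefore preserves (S2) and (S3). It adds at most $\sum_i\mathbf Ef(X_i)1_{\Omega_n}\le n\epsilon_n\int f\,d\mu$ to the left side of (S1), so (S1) holds too.

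Let $\mu=\mu_0$. Then $\mathbf P(\Omega_n)\to1$ by the Vapnik–Chervonenkis inequality, which gives the asserted property. Condition (S2) follows from (ii), and (S3) from $M_C\to\infty$.

For (S1), condition on the block, core and spot memberships of all sample points. These determine the active blocks, and the core point of an active block $Q$ then has law $\mu_0(\cdot|Q')$. By symmetry, $\mathbf E\{1_{\{Q\text{ active}\}}/M_C\}\le1/J$. Thus, for $x\in C$, the modified weights contribute at most
$$\sum_{Q\subset C}\frac1{Jv'}\int_{Q'}f\,d\mu_0\le\frac1{\theta\mu_0(C)}\int_Cf\,d\mu_0$$
to $\mathbf E\sum_iV_{n,i}(x)f(X_i)$. Integration over $x$ gives at most $\theta^{-1}\int f\,d\mu_0$. ∎

**Proof of Theorem 2.1** Sufficiency follows from Lemmas 2.2–2.4, since (c) is trivial for bounded $Y$.

For necessity we apply Lemma 2.5 four times. The blocks are always congruent cubes on which $\mu_0$ is uniform. Each contains a concentric cube whose side is smaller by a fixed factor $\rho\in(0,1]$. A fraction $p=p_l\le1/2$ of this inner cube is the spot, and the rest is the core. The blocks fill at least half of each region, so (i) holds with $\theta=\rho^d/4$. Let $H_l$ be the union of the spots of stage $l$.

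We always take $n=n_l$ so large that $s+1\le n/2$, $v\le1/2$ and $p\le1/2$. Then
$$P_l\ge\frac{nv'}2\,\frac{(nv''/2)^s}{s!}\,e^{-2nv}.\tag{10}$$
In particular, with $c_1=\rho^d2^{-d-2}e^{-2}$,
$$P_l\ge c_1(c_1p)^s\qquad\text{if }s\ge1\text{ and }2^{-d}s\le nv\le s.\tag{11}$$

**Nearest neighbor weights.** Let $\mu_0$ be uniform on $[0,1)^d$. The regions are the $l^d$ subcubes of side $1/l$. Each is divided into $J=\lceil(n/s)^{1/d}/l\rceil^d$ blocks. We take $n\ge sl^d$ and $k_n\ge2$, so (11) applies and
$$JP_l\ge\frac n{sl^d}\,c_1(c_1p)^s,\qquad(s+1)v\le\frac{2s^2}n.$$
Put $\rho=1/(4\sqrt d)$. The $s+1$ points of an active block are then strictly nearer to its core point than all other sample points are.

*Case 1: $q<\infty$ and $\liminf k_n/n^{1/q}=0$.* Take $s=1$, $p_l=l^{d+1}/n_l$ and $a_l=lk_{n_l}$. Then $JP_l\ge c_1^2l$, so Lemma 2.5 applies. Choose $n_l$ with $a_lp_l^{1/q}\le2^{-l}$, and put
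$$Y=\sum_la_l1_{H_l}(X).$$
Then $Y\in L_q$ and $\sigma^2\equiv0$.

At the core point of an active block, $m_n(X_i)\ge a_l/k_n=l$. So, with probability tending to one,
$$\sigma_{n_l}^2(X)\le\sum_iV_{n_l,i}(X)Y_i^2-l^2.$$
The sum has mean at most $c\,\mathbf EY^2$. Hence $\sigma_{n_l}^2(X)\to-\infty$ in probability, and the $L_2$-error tends to $\infty$ in probability.

*Case 2: $q=\infty$ and $\liminf k_n/\log n=0$.* Take $s=k_{n_l}-1$ and $p_l=2^{-l-1}$. Choose $n=n_l$ with
$$(c_1p_l)^s\ge n^{-1/2},\qquad s\le\log n,\qquad l^d\le n^{1/4}.$$
Then Lemma 2.5 applies. Let $Y=1_H(X)$ with $H=\bigcup_lH_l$, so that $\mu_0(H)\le1/2$ and $\sigma^2\equiv0$.

At the core point of an active block, $1-1/k_n\le m_n(X_i)\le1$. By Stone's theorem, $\sum_iV_{n,i}(X)Y_i^2\to1_H(X)$ in probability. Thus $\sigma_{n_l}^2(X)\to1_H(X)-1$, and the $L_2$-error tends to $\mu_0(H^c)\ge1/2$, both in probability.

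**Kernel and cubic partitioning weights.** The blocks are cubes of the grid with side length $\beta h_n$. For partitions take $\beta=\rho=b=1$. For kernels take $\beta=3R+r/\sqrt d$ and $\rho\beta=r/\sqrt d$. At the core point of an active block, $m_n$ then averages over that block only, and each of its $s+1$ points has weight at least $b/(s+1)$.

*Case 3: $q<\infty$ and $h_n$ arbitrary.* Put $\alpha_l=1/(l(l+1))$. Stage $l$ has a single region $C_l$, a cube made of $J=\lceil(n_l\alpha_l)^{1/d}\rceil^d$ blocks. Place these cubes disjointly, and let $\mu_0$ spread mass $\alpha_l$ uniformly over $C_l$. Take $s=1$ and $p_l=l/(n_l\alpha_l)$. By (11), $JP_l\ge c_1^2l$, so Lemma 2.5 applies.

Let $Y=\sum_ll\,1_{H_l}(X)$. Then $\sigma^2\equiv0$ and $\mathbf P\{Y=l\}\le l/n_l$. If $n_l$ grows fast enough, $Y$ has all moments.

At the core point of an active block, $Y_i=0$ and $m_n(X_i)\ge bl/2$. So, with probability tending to one, $\sigma_{n_l}^2\le-b^2l^2/4$ on $C_l$. The $L_2$-error is then at least $\alpha_lb^4l^4/16\to\infty$.

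*Case 4: $q=\infty$ and $nh_n^d\le\kappa\log n$ for some $\kappa$ and infinitely many $n$.* Let $\mu_0$ be uniform on $[0,a)^d$, where $a^d=4\kappa\beta^d$. Let $Y$ be a fair random sign independent of $X$, so that $\sigma^2\equiv1$. The regions are the $l^d$ subcubes of side $a/l$.

Among the stated $n$, choose $n_l\ge l^{4d}$ so large that a common number $J$ of grid cubes inside each region fills at least half of it. Take $s=0$ and $p=0$. Then $nv\le\frac14\log n$, and (10) gives
$$JP_l\ge\rho^dn^{1/2}/(4l^d)\to\infty.$$
So Lemma 2.5 applies. At the core point of an active block, $m_n(X_i)=Y_i$. Hence $\mathbf P\{\sigma_{n_l}^2(X)=0\}\to1$, and the $L_2$-error tends to $1$ in probability. ∎

**Remark 2.6** In Cases 1–3 the lower bound on $m_n(X_i)$ comes from the other observations. These examples therefore persist if $(X_i,Y_i)$ is left out when $m_n(X_i)$ is computed.

## 3 Weights with a Locally Bounded Stone Constant

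So far (S1) has been used only for the true design distribution. Using it also for nearby distributions removes the restrictions of Theorem 2.1. Nearness refers to the total variation distance $\sup_B|\nu(B)-\mu(B)|$.

**Theorem 3.1** *Let the outer weights be Stone weights such that $c(\nu)$ is bounded for $\nu$ in a neighborhood of $\mu$. Then (1) is consistent for all standard inner weights and all $(X,Y)$ with $X\sim\mu$ and $\mathbf EY^4<\infty$.*

**Corollary 3.2** *Fix outer Stone weights.*

(i) *If $\sup_\nu c(\nu)<\infty$, then (1) is consistent for all standard inner weights and all distributions with $\mathbf EY^4<\infty$.*

(ii) *In any case, the conclusion of Theorem 3.1 holds for all $\mu$ in a set that is open and dense in total variation.*

Standard weights of all three types are Stone weights with a distribution-free constant; see [5, proofs of Theorems 4.2 and 5.1] and [10]. So part (i) contains Theorem 2.1 of [4].

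The key is the following lemma. It says that Stone's inequality survives both conditioning on a sample point and restriction to a large deviation event, and that the exponential bound for the event is retained. The proof is an exponential change of measure.

Let $\mathbf P_u$ be the law of the design when one $X_j$, with uniformly chosen index, is placed at $u$ and the others are independent with law $\mu$. Write $\mathbf E_u$ for its expectation. The definition of $\omega$ is unchanged. For $\Psi(u)\ge0$ depending on $u$ and on the design,
$$\mathbf E\sum_j\Psi(X_j)=n\int\mathbf E_u\Psi(u)\,\mu(du).\tag{12}$$

**Lemma 3.3** *Let $0<\varepsilon\le1/2$, and suppose that $c(\nu)\le c^*$ for all $\nu$ within distance $2\varepsilon$ of $\mu$. Put $c_2=8ec^*$. Then, for $n\ge1/\varepsilon$, all $u$ and all Borel sets $B,D$,*
$$\mathbf E_u\big\{\omega(D)1_{\{N(B)\le n\mu(B)/8\}}\big\}\le c_2\Big(\mu(D)+\frac1n\Big)e^{-\varepsilon n\mu(B)/4}.\tag{13}$$
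*Moreover, with $c_3$ depending only on $c^*$ and $\varepsilon$,*
$$\mathbf E_u\{\omega(D)/N(D)\}\le c_3/n.\tag{14}$$

**Proof** Put $z=1-\varepsilon\mu(B)$, and define probability measures
$$d\mu'=z^{-1}(1-\varepsilon1_B)\,d\mu,\qquad\nu=\Big(1-\frac1n\Big)\mu'+\frac1n\delta_u .$$
Then $\nu\ge(1-\varepsilon)^2\mu$. Consequently $\nu$ is within distance $2\varepsilon$ of $\mu$, and $\nu\ge\mu/4$. Also $\nu(D)\le2\mu(D)+1/n$.

Expand $\nu^{\otimes n}$ and keep only the terms with exactly one factor $\delta_u$. Since $(1-1/n)^{n-1}\ge1/e$,
$$d\nu^{\otimes n}\ge e^{-1}z^{-(n-1)}(1-\varepsilon)^{N(B)}\,d\mathbf P_u .$$
Apply (S1) to $\nu$ and $f=1_D$, using $\nu\ge\mu/4$ for the test point $X$. This yields
$$\mathbf E_u\{\omega(D)(1-\varepsilon)^{N(B)}\}\le4ec^*\nu(D)z^{n-1}\le c_2\Big(\mu(D)+\frac1n\Big)e^{-\varepsilon n\mu(B)/2}.$$
On the event in (13) we have $(1-\varepsilon)^{N(B)}\ge e^{-2\varepsilon N(B)}\ge e^{-\varepsilon n\mu(B)/4}$. This proves (13).

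Put $t=n\mu(D)$. Taking $B=\emptyset$ gives $\mathbf E_u\omega(D)\le c_2(t+1)/n$, which proves (14) for $t\le1$. For $t>1$, split according to whether $N(D)>t/8$, and use (13) also with $B=D$:
$$\mathbf E_u\frac{\omega(D)}{N(D)}\le\frac{c_2(t+1)}n\Big(\frac8t+e^{-\varepsilon t/4}\Big)\le\frac{c_3}n.\qquad\blacksquare$$

**Proof of Theorem 3.1** We show that, for $n\ge1/\varepsilon$ and all $f\ge0$,
$$\mathbf E\sum_i\omega_i\sum_jw_{ij}f(X_j)\le c_4\int f\,d\mu.\tag{15}$$
By (12), it suffices to find $\Psi$ with $\sum_i\omega_iw_{ij}\le\Psi(X_j)$ and $\mathbf E_u\Psi(u)\le c_4/n$.

For partitioning and kernel weights take
$$\Psi(u)=c_0\sum_{A:\,u\in A^*}\frac{\omega(A)}{N(A)}.$$
Both requirements follow from (3) and (14).

For nearest neighbor weights write $u=X_j$. If $X_i=u$, then $w_{ij}\le1/N(\{u\})$. If $X_i$ lies in a cone $\Gamma$ with vertex $u$, then $w_{ij}>0$ requires $N(\Gamma_{X_i})<k$. So we may take
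$$\Psi(u)=\frac{\omega(\{u\})}{N(\{u\})}+\frac1k\sum_\Gamma\omega\{x\in\Gamma:N(\Gamma_x)<k\}.$$
The first term is covered by (14).

Fix $\Gamma$, and put $D_l=\{x\in\Gamma:\mu(\Gamma_x)\le2^lk/n\}$ for $l\ge3$. These sets exhaust $\Gamma$, and $\mu(D_l)\le2^lk/n$ by (4). If $D_l\ne\Gamma$, let $B_l$ be the intersection of the nested sets $\Gamma_x$, $x\in\Gamma\setminus D_l$. Then $\mu(B_l)\ge2^lk/n$. For $x\in D_{l+1}\setminus D_l$, the event $N(\Gamma_x)<k$ therefore implies $N(B_l)\le n\mu(B_l)/8$. By (13),
$$\mathbf E_u\,\omega\{x\in\Gamma:N(\Gamma_x)<k\}\le\frac{c_2}n\Big(8k+1+\sum_{l\ge3}(2^{l+1}k+1)e^{-\varepsilon2^lk/4}\Big).$$
The right side is at most a constant times $k/n$. This proves (15).

We now check the conditions of Lemma 2.2. Inequality (15) with $f=1_D$ gives (b). With $f(x)=\mathbf E\{Y^41_{\{|Y|>L\}}|X=x\}$ and Jensen's inequality, it gives (c).

Condition (a) is clear for nearest neighbor weights. In the other cases, integrating (14) over $u$ and using (2) and (3) gives, for every ball $S$,
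$$\mathbf E\sum_i\omega_i\max_jw_{ij}\le c\mu(S^c)+\frac{c_0c_3}n\,\#\{A\in\mathcal A_n:A\cap S\ne\emptyset\}=c\mu(S^c)+o(1).$$
So (a) holds, and Lemma 2.2 applies. ∎

**Proof of Corollary 3.2** Part (i) is immediate. For (ii) we argue as in the uniform boundedness principle. It suffices to check (S1) for indicator functions $f$. For fixed $n$ and such $f$, both sides are continuous in total variation. Hence the sets $\{\nu:c(\nu)\le t\}$, $t\in\mathbb N$, are closed. They cover the complete metric space of all distributions on $\mathbb R^d$. By Baire's theorem, the union of their interiors is open and dense. Theorem 3.1 applies at each point of this union. ∎

**Remark 3.4** Some restriction on the inner weights is needed in Theorem 3.1. Take any Stone weights and redefine them, whenever $x$ is a sample point, as the uniform weights on $\{j:X_j=x\}$. The result still satisfies (S1)–(S3), and its constant is larger by at most $1$. Used as inner weights, it gives $\sigma_n^2\equiv0$ almost surely for every atomless $\mu$.

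## 4 Additional Measurement Errors

The proof of Theorem 2.1 in [4] treats $m^2(X_i)-m_n^2(X_i)$ as a measurement error and applies [4, Lemma 2.2]. That lemma asserts that partitioning and kernel regression estimates stay consistent when the $Y_i$ are replaced by any square integrable $\overline Y_i$ with
$$\mathbf E\,\frac1n\sum_i|\overline Y_i-Y_i|^2\to0.$$
Its proof conditions the $i$-th error on $X_i$ alone. When the errors depend on the whole design, as plug-in errors do, the assertion can fail.

**Example 4.1** Let $X$ be uniform on $[0,1)$ and $Y=0$. Use the cubic partition with side length $1/M$, where $M=\lceil2n/\log n\rceil$. The expected number of cells containing exactly one sample point is $n(1-1/M)^{n-1}\sim\sqrt n$. By (9) with $s=0$, such a cell exists with probability tending to one.

Put $\overline Y_i=\sqrt M$ at the point in the leftmost such cell, if there is one, and $\overline Y_i=0$ at all other points. Then $n^{-1}\sum_i|\overline Y_i-Y_i|^2\le M/n\to0$. Yet, with probability tending to one, the partitioning estimate has $L_2$-error exactly $1$.

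A small unweighted average of the plug-in errors is therefore not enough, which is why Lemma 2.2 above works with the weights $\omega_i$. Theorem 2.1 of [4] is nevertheless true, by Corollary 3.2(i).
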